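# HYBRID CONSENSUS ADMM BEYOND THE CENTRALIZED RATE: WHICH SPEEDUPS ARE ATTAINABLE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid consensus ADMM uses local *fusion centers* to accelerate decentralized learning, with centralized ADMM as the usual benchmark. We determine how much the choice of fusion centers can change the convergence speed on one and the same problem. Fix finitely many connected weighted hypergraphs on a common set of nodes, and tune the penalty of each. For smooth, strongly convex costs with condition number at most $\kappa$, we prove two constraints, up to constants that depend on the hypergraphs. First, hypergraphs with proportional Laplacians need the same number of iterations to halve the residual. Second, if one hypergraph needs $\tau$ iterations, none needs more than $\min\{\tau^2,\tau^{1/2}\kappa^{1/4},\kappa^{1/2}\}$. We then show that these are the only constraints: every list of iteration counts obeying them is realized, up to constants, by quadratic costs in a vector variable. In particular, the largest speedup between hypergraphs with nonproportional Laplacians is $\Theta(\kappa^{1/6})$, in either direction. On an explicit family of problems, optimally tuned centralized ADMM needs $\Omega(\kappa^{1/3})$ iterations, while decentralized ADMM on every connected incomplete graph needs $O(\kappa^{1/6})$.

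***Index Terms***— ADMM, Consensus, Fusion Centers, Hypergraphs, Lower Bounds

## 1. INTRODUCTION

In consensus optimization, $N$ agents minimize a sum of private costs. The Alternating Direction Method of Multipliers (ADMM) can coordinate them through one global Fusion Center (FC), giving C-CADMM, or along the edges of a graph, giving D-CADMM. Ma, Nikolakopoulos and Giannakis [1] introduced H-CADMM, which runs on a hypergraph of FCs and contains both. They accelerate D-CADMM by hosting virtual FCs at high-degree nodes, and leave the best choice of hosts open.

Most rate bounds for these methods concern the worst costs in a class. With a tuned penalty, the best of them scale as $\sqrt\kappa$, and the topology enters through a factor independent of $\kappa$ [2, 3, 4]. The closest work on individual problems is that of Iutzeler *et al.* [5]. They express the asymptotic rate as a spectral radius and evaluate it for centralized and ring networks with equal scalar curvatures. França and Bento [6] compute tuned rates for an averaging problem.

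For related graph-based splitting methods, experiments favor well-connected graphs [7, 8]. Sparser networks were found to be faster in experiments with a linearized ADMM [9], and in gossip with delayed links [10]. To our knowledge, the largest possible gap between two tuned topologies on the same problem has not been determined.

### 1.1. Motivation & Contributions

H-CADMM is described in [2] as intermediate between C-CADMM and D-CADMM, and virtual FCs as an essentially free improvement. This suggests an ordering of hypergraphs with the centralized one at the top. We therefore ask: *Which combinations of convergence speeds can different hypergraphs exhibit on a single problem?*

For a fixed set of hypergraphs, we answer this question up to constant factors. Section 3 proves two constraints, valid for all smooth, strongly convex costs. Section 4 realizes everything they allow with quadratic costs. Section 5 shows that centralized ADMM can be the slowest option, and that virtual FCs can either gain or lose a factor of order $\kappa^{1/6}$.

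**Notation.** Variables of different nodes are stacked as rows. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|x\|_D^2=\langle x,Dx\rangle$, and $\Delta x^k=x^k-x^{k-1}$. A dagger denotes the pseudoinverse. The constant $K$ may change from line to line. Neither $K$ nor the constants in $O(\cdot)$ depend on the costs or their dimension.

## 2. PRELIMINARIES

A *design* $\mathcal H$ on $N\ge2$ nodes is a nonnegative matrix $C\in\mathbb R^{N\times M}$ without zero columns. The entry $C_{ij}$ is the penalty between node $i$ and FC $j$. In [1], $C$ is a penalty $c$ times an incidence matrix; general weights appear in [3]. We write $c\mathcal H$ for the design $cC$.

**Assumption 1.** The hypergraph given by the support of $C$ connects all nodes.

**Assumption 2.** Each cost $f_i$ is $\sigma$-strongly convex with $L$-Lipschitz gradient, on a common Euclidean space.

Let $\mathcal F_\kappa$ be the class of such problems with $L/\sigma\le\kappa$, and put $f(x)=\sum_if_i(x_i)$.

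### 2.1. Hybrid consensus ADMM

Define
$$d=C\mathbf 1,\quad D=\operatorname{diag}(d),\quad E=\operatorname{diag}(C^\top\mathbf 1),\quad w=\mathbf 1^\top d,\quad \bar d=w/N,$$
$$P=E^{-1}C^\top,\qquad S=CP,\qquad \Lambda=D-S.$$
The *Laplacian* $\Lambda$ satisfies $\|x\|_\Lambda^2=\sum_{ij}C_{ij}|x_i-(Px)_j|^2$, so its kernel is spanned by $\mathbf 1$. Both $S$ and $\Lambda$ lie between $0$ and $D$, and hence $\|Cz\|_{D^{-1}}\le\|z\|_E$. We call
$$Z(\mathcal H)=\Lambda^\dagger/\operatorname{tr}\Lambda^\dagger$$
the *shape* of the design. Two designs have equal shapes exactly when their Laplacians are proportional.

A state is a pair $u=(z,\alpha)$ with $\mathbf 1^\top\alpha=0$. One iteration solves $\nabla f(x)+Dx=Cz-\alpha$ and then updates the state. With $g=\nabla f(x)$, it reads
$$z^+=Px,\qquad \alpha^+=\alpha+\Lambda x,\qquad g+\alpha^+=C(z-z^+).\tag{1}$$
The one-column design $C=d$ is centralized ADMM with node penalties $d_i$.

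Translating the variable and subtracting affine functions from the costs, we assume $f_i(0)=0$ and $\nabla f_i(0)=0$. This only translates the states.

### 2.2. Measuring the speed

We use $\|u\|^2=\|z\|_E^2+\|\alpha\|_{\Lambda^\dagger}^2$, which is the $\mathbf G$-norm of [1] with least-norm multipliers. The residual $r_k=\|\Delta u^k\|$ consists of the dual residual $p_k=\|\Delta z^k\|_E$ and the primal residual $q_k=\|x^k\|_\Lambda$.

The *halving time* $T(\mathcal H,f)$ is the least integer $T\ge1$ such that $r_{T+1}\le r_1/2$ from every initial state. Its tuned value is
$$T^\star(\mathcal H,f)=\min_{c>0}T(c\mathcal H,f).$$
Dividing (1) by $c$ shows that $T(c\mathcal H,f)=T(\mathcal H,f/c)$.

### 2.3. Two identities

Every solution of the linear relations (1), whether or not $g=\nabla f(x)$, has $\langle u-u^+,u^+\rangle=\langle g,x\rangle$. Thus
$$\|u\|^2=\|u^+\|^2+\|u-u^+\|^2+2\langle x,g\rangle,\tag{2}$$
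with a real part in the complex case. This is the usual firm nonexpansiveness of ADMM [11]. Summing (2) along a run shows that $x^k$, $g^k$ and $r_k$ tend to zero, so $u^k\to0$ by (1). Applying (2) to the difference of consecutive steps gives, for $k\ge1$,
$$e_k^2:=r_k^2-r_{k+1}^2=\|\Delta^2z^{k+1}\|_E^2+\|\Delta x^{k+1}\|_\Lambda^2+2\langle\Delta x^{k+1},\Delta g^{k+1}\rangle .\tag{3}$$
All three terms are nonnegative, so residuals never increase.

Next, for any pair $y=(x,g)$, put
$$Uy=\Big(Px,\ \frac{d\mathbf 1^\top g}{w}-g\Big),\qquad Jy=\Big(\frac{\mathbf 1\mathbf 1^\top g}{w},\ \Lambda x\Big).$$
Substitution shows that (1) is satisfied by
$$u=U(y+Jy),\quad u^+=Uy,\qquad\text{with}\quad\|UJy\|^2=\frac{|\mathbf 1^\top g|^2}{w}+\|x\|_\Lambda^2.\tag{4}$$
When $g=\nabla f(x)$, this is a true step of the algorithm.

## 3. LIMITS ON ACCELERATION

### 3.1. Arbitrary designs

For $g=\nabla f(x)$, define
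$$s_d(x)^2=\|x\|_D^2+\|g\|_{D^{-1}}^2,\qquad v_d(x)^2=\min_\xi\|x-\mathbf 1\xi\|_D^2+|\mathbf 1^\top g|^2/w.$$
Let $m(d)\ge1$ be the least constant with $s_d\le m(d)v_d$ everywhere. It depends on the design only through its degrees. Directly from the definition,
$$m(d')\le B\,m(d)\quad\text{if}\quad d/B\le d'\le Bd.\tag{5}$$

**Lemma 1.** $m(d)\le2T(\mathcal H,f)$.

*Proof.* Given $x$, start from the state $u=(z,\alpha)$ in (4). Since $\Lambda\preceq D$ and $\Lambda\mathbf 1=0$, we have $r_1\le v_d(x)$. Also $\|u\|\le\sum_kr_k\le2Tr_1$. For every $\xi$,
$$\langle Cz-\alpha,\xi\rangle\le\|z\|_E\|\xi\|_S+\|\alpha\|_{\Lambda^\dagger}\|\xi\|_\Lambda\le\|u\|\,\|\xi\|_D.$$
As $\langle x,g\rangle\ge0$, it follows that $s_d(x)\le\|g+Dx\|_{D^{-1}}=\|Cz-\alpha\|_{D^{-1}}\le\|u\|$. ∎

Let $\gamma\in(0,1]$ be the largest constant with $\|x\|_\Lambda^2\ge\gamma\min_\xi\|x-\mathbf 1\xi\|_D^2$, and let $\chi=\bar d/\min_id_i$. Neither changes when the penalty is scaled.

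**Lemma 2.** *With $m=m(d)$ and $K$ depending only on $\gamma$ and $\chi$,*
$$T(\mathcal H,f)\le K\min\Big\{m^2,\ m+\frac{\bar d}{\sigma},\ m+\frac L{\bar d},\ \frac{\bar d}\sigma+\frac L{\bar d}\Big\}.$$

*Proof.* Put $\Sigma_p=\sum_{k\ge2}p_k^2$ and $\Sigma_q=\sum_{k\ge2}q_k^2$. Since $kr_{k+1}^2\le\Sigma_p+\Sigma_q$, it suffices to bound this sum by $Kr_1^2$ times each of the four expressions.

*Error bound.* By duality, $\|\alpha\|_{\Lambda^\dagger}\le\gamma^{-1/2}\|\alpha\|_{D^{-1}}$ when $\mathbf 1^\top\alpha=0$. From (1), $|\mathbf 1^\top g^1|^2\le wp_1^2$, so $v_d(x^1)\le\gamma^{-1/2}r_1$. Using (1) again, and then (2),
$$\|u^1\|\le\gamma^{-1/2}\big(s_d(x^1)+p_1\big)\le Kmr_1,\qquad \Sigma_p+\Sigma_q\le\|u^1\|^2\le Km^2r_1^2.\tag{6}$$

*The separate sums.* Splitting $\xi$ into its $d$-weighted mean and the remainder gives
$$\|\xi\|_D^2\le2\bar d\,|\xi|^2+(1+2\chi)\gamma^{-1}\|\xi\|_\Lambda^2.$$
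Apply this to $\xi=\Delta x^{k+1}$. Since $p_{k+1}=\|\Delta x^{k+1}\|_S$, strong convexity and (3) yield $p_{k+1}^2\le K(1+\bar d/\sigma)e_k^2$.

Differencing (1) gives
$$\Lambda x^{k+1}=-\Delta g^{k+1}-C\Delta^2z^{k+1}.\tag{7}$$
With $|\Delta g|^2\le L\langle\Delta x,\Delta g\rangle$, this yields $q_{k+1}^2\le K(1+L/\bar d)e_k^2$. Therefore
$$\Sigma_p\le K(1+\bar d/\sigma)r_1^2,\qquad\Sigma_q\le K(1+L/\bar d)r_1^2.\tag{8}$$

*Their difference.* We use $F_k=f(x^k)+\langle\alpha^k,x^k\rangle$ in the manner of the mixed potential of circuit theory [12]. By (1),
$$F_{k+1}-F_k=q_{k+1}^2-\langle\Delta z^k,\Delta z^{k+1}\rangle_E+\big[f(x^{k+1})-f(x^k)-\langle g^k,\Delta x^{k+1}\rangle\big].$$
The bracket lies between $0$ and $\langle\Delta x^{k+1},\Delta g^{k+1}\rangle$. By (3), the right side thus equals $q_{k+1}^2-(p_k^2+p_{k+1}^2)/2$ plus a number in $[0,e_k^2/2]$.

Convexity gives $\langle\alpha^1,x^1\rangle\le F_1\le-\langle\Delta z^1,z^1\rangle_E$, so $|F_1|\le\|u^1\|r_1$. Summing over $k$, with $F_k\to0$, we obtain
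$$|\Sigma_p-\Sigma_q|\le|F_1|+r_1^2/2\le Kmr_1^2.\tag{9}$$
The four bounds follow from (6), (8) and (9). ∎

Define
$$\psi(\tau)=\min\{\tau^2,\ \tau^{1/2}\kappa^{1/4},\ \kappa^{1/2}\}.$$

**Theorem 1.** *Let $f\in\mathcal F_\kappa$.*

*(a) Any two designs satisfy $T^\star(\mathcal H',f)\le K\psi(T^\star(\mathcal H,f))$, where $K$ depends only on the designs.*

*(b) For every design $\mathcal H$, centralized ADMM with suitable node penalties has halving time at most $K\psi(T(\mathcal H,f))$, where $K$ is an absolute constant. A common penalty suffices if all degrees of $\mathcal H$ are equal.*

*Proof.* In (a), scale both designs by the best penalty for $\mathcal H$. Put $\tau=T(\mathcal H,f)$. Lemma 1 and (5) give $m(d')\le K\tau$.

In (b), let $\mathcal H'$ be the centralized design $d'=d+\bar d\mathbf 1$, which has $\gamma=1$ and $\chi\le2$. Then $v_d\le\sqrt2v_{d'}$. If $\xi$ is the $d'$-weighted mean of $x$, then
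$$\|x\|_{D'}\le v_{d'}+\sqrt2\|\mathbf 1\xi\|_D\le(1+\sqrt2)v_{d'}+\sqrt2\|x\|_D.$$
Together with $D'\succeq D$, this gives $m(d')\le2m(d)+3\le7\tau$.

In both cases, apply Lemma 2 to $c\mathcal H'$. The choice $c=1$ gives $O(\tau^2)$, and $c\bar d'=\sqrt{\sigma L}$ gives $O(\sqrt\kappa)$. The middle term of $\psi$ matters only if $B=(\sqrt\kappa/\tau)^{1/2}\ge1$. In that case take $c=B$ if $\bar d'\ge\sqrt{\sigma L}$, and $c=1/B$ otherwise. By (5), the halving time is $O(B\tau+\sqrt\kappa/B)=O(\tau^{1/2}\kappa^{1/4})$. ∎

### 3.2. Designs of equal shape

When the residual decreases slowly, the iterates nearly solve $\dot y=-Jy$. For designs of equal shape, these equations can be made to agree up to a change of time scale.

**Theorem 2.** *If $Z(\mathcal H)=Z(\mathcal H')$, then $T^\star(\mathcal H',f)\le KT^\star(\mathcal H,f)$ for every $f$ satisfying Assumption 2, where $K$ depends only on the designs.*

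*Proof.* Rescale $\mathcal H'$ so that $\Lambda=h\Lambda'$ and $w'=hw$ for some $h>0$. Then $J=hJ'$. By scale invariance, it suffices to prove $T(\mathcal H',f)\le KT$ for all $f$, where $T=T(\mathcal H,f)$.

*Interpolation.* Consider a run of $\mathcal H'$, with $y^k=(x^k,g^k)$, residuals $r_k$, and $e_k$ as in (3). By (3), $\Delta x^{k+1}$ is within $O(e_k)$ of its $d'$-weighted mean. By (1), this mean is $-\mathbf 1^\top g^{k+1}/w'$. Combining this with (7),
$$\Delta y^{k+1}=-J'y^{k+1}+O(e_k),\qquad J'\Delta y^{k+1}=O(e_k).$$
Hence the piecewise linear interpolant $y(t)$ satisfies, on $[k,k+1]$,
$$\dot y=-J'y+O(e_k),\qquad J'\dot y=O(e_k),\qquad r_{k+1}=O(\|UJy\|+e_k).\tag{10}$$

Let $n=2\nu T$, with a positive integer $\nu$ chosen below; no constant will depend on $\nu$. Put $t_j=1+jh$ and $\tilde y^j=(\tilde x^j,\tilde g^j)=y(t_j)$ for $0\le j\le n$. Let $\epsilon_j$ be the sum of $e_k$ over the intervals $[k,k+1]$ that meet $[t_{j-1},t_j]$.

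Set $k_*=2+\lfloor nh\rfloor$ and $\mathcal E^2=r_1^2-r_{k_*}^2$. Then $\sum_j\epsilon_j^2=O(\mathcal E^2)$, and integrating (10) gives
$$\tilde y^j+J\tilde y^j=\tilde y^{j-1}+O(\epsilon_j).\tag{11}$$

The interpolated pairs are almost monotone with respect to $\nabla f$. Indeed, let $t_j=k+s$ with $s\in[0,1]$, and let $g=\nabla f(x)$. Then $\langle x-\tilde x^j,g-\tilde g^j\rangle$ equals
$$(1-s)\langle x-x^k,g-g^k\rangle+s\langle x-x^{k+1},g-g^{k+1}\rangle-s(1-s)\langle\Delta x^{k+1},\Delta g^{k+1}\rangle,$$
which is at least $-\epsilon_j^2$.

*Comparison.* Run $\mathcal H$ from $\hat u^{-1}=U(y^1+Jy^1)$. By (4), the next state is $\hat u^0=U\tilde y^0$, and the first residual is $O(r_1)$. Let
$$a_j=\|\hat u^j-U\tilde y^j\|,\qquad b_j=\|\hat u^{j-1}-\hat u^j-UJ\tilde y^j\|.$$
Apply (2) to the difference between step $j$ of this run and the solution (4) built from $\tilde y^j$. By (11) and almost monotonicity,
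$$a_j^2+b_j^2\le(a_{j-1}+K\epsilon_j)^2.$$
Since $a_0=0$, induction gives $a_n^2+\sum_jb_j^2\le(K\sum_j\epsilon_j)^2=O(n\mathcal E^2)$.

Some $j>n/2$ therefore has $b_j=O(\mathcal E)$. At that step, the residual of $\mathcal H$ is $O(2^{-\nu}r_1)$. By (10),
$$r_1\le r_{k_*}+\mathcal E\le K(2^{-\nu}r_1+\mathcal E).$$
Fix $\nu$ with $K2^{-\nu}\le1/2$. Then $\mathcal E\ge r_1/(2K)$. So $\mathcal H'$ reduces its residual by a fixed factor within $k_*=O(T)$ steps, from any state. A bounded number of repetitions halves it. ∎

## 4. ATTAINING THE LIMITS

### 4.1. Quadratic costs

For quadratic costs, $g=Qx$ with $Q$ positive definite, and a step is a linear contraction $u^+=\Phi u$. Since $I-\Phi$ is invertible and commutes with $\Phi$, the halving time is the least $T$ with $\|\Phi^T\|\le1/2$. We may use complex states. The halving time of a direct sum of problems is the maximum over its summands.

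Part (b) below is a discrete version of Wei's resolvent bound [13]. Part (c) adapts Haraux's comparison argument for damped waves [14].

**Lemma 3.** *For quadratic costs:*

*(a) If $y=(x,Qx)$, $Uy\ne0$, $\omega\in\mathbb R$ and $\|U(Jy-\mathrm i\omega y)\|\le\eta\|Uy\|$, then $T\ge1/(\omega^2+2\eta)$.*

*(b) $T\le11\varrho$, where $\varrho=\max_{|\zeta|=1}\|(\zeta I-\Phi)^{-1}\|$.*

*(c) $T(c\mathcal H,f)\le9c\,T(\mathcal H,f)$ for $c\ge1$.*

*Proof.* (a) By (4), $v=Uy$ satisfies $\|\Phi v-v/(1+\mathrm i\omega)\|\le\eta\|v\|$. Hence $\|\Phi^kv\|\ge(1-k\omega^2/2-k\eta)\|v\|$. Take $k=T$.

(b) Let $v_k=\min\{k,2n-k\}\Phi^ku$ for $0\le k\le2n$, and $v_k=0$ otherwise. The sequence $v_{k+1}-\Phi v_k$ has at most $2n$ nonzero terms, each of norm at most $\|u\|$. Parseval's identity gives
$$\tfrac23n^3\|\Phi^{2n}u\|^2\le\sum_k\|v_k\|^2\le2n\varrho^2\|u\|^2.$$
Take $n=\lceil\sqrt{12}\,\varrho\rceil$ and use $\varrho\ge1/2$.

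(c) Run $\mathcal H$ on $f$ and on $f/c$ from the same state $u^0$ for $T=T(\mathcal H,f)$ steps, marking the second run with hats. Put
$$V^2=\sum_{k=1}^T\big(\|\Delta u^k\|^2+2\|x^k\|_Q^2\big),$$
and define $\hat V$ likewise with the same $Q$. Summing (2) for the difference of the runs gives
$$\sum_k\big(\|\Delta u^k-\Delta\hat u^k\|^2+2\langle x^k-\hat x^k,Q(x^k-\hat x^k/c)\rangle\big)\le0.$$
Expanding and applying Cauchy–Schwarz yields $V^2\le2V\hat V$. By (2), $V^2\ge\frac34\|u^0\|^2$, so
$$\|u^0\|^2-\|\hat u^T\|^2\ge\hat V^2/c\ge\frac{3}{16c}\|u^0\|^2.$$
Repeating this $\lceil8c\rceil$ times halves the norm. ∎

### 4.2. A problem that slows down one shape

Let $\mathcal Z$ be the compact set of positive semidefinite $N\times N$ matrices with $Z\mathbf 1=0$ and $\operatorname{tr}Z=1$. Put $Y=I-\mathbf 1\mathbf 1^\top/N$. Fix $Z\in\mathcal Z$ and $1\le\tau\le\ell$, and set $\theta=1/\tau$.

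In the $N$-dimensional space $\mathbb R\times\mathbf 1^\perp$, define
$$a_i=(1,-\theta Z_i),\qquad b_i=(\theta Z_{ii},Y_i),$$
where $Z_i$ and $Y_i$ denote rows. These two vectors are orthogonal. The problem $\mathcal Q(Z,\tau,\ell)$ gives node $i$ the quadratic cost whose Hessian has eigenvalue

- $1/\ell$ along $a_i$,
- $\ell$ along $b_i$,
- $\tau$ on the orthogonal complement of $a_i$ and $b_i$.

The costs nearly confine the nodes to lines that meet at angles of order $\theta$. This produces a slow rotation, as in Douglas–Rachford splitting for two subspaces [15]. For a design of shape $Z$, the multipliers of this rotation point along the $b_i$, where little energy is dissipated. For other shapes, they also enter the directions of curvature $\tau$, which damp the rotation.

To penalize extreme values of $c$, we also use the two-dimensional problem $\mathcal G(\tau)$, in which every Hessian is $\operatorname{diag}(1/\tau,\tau)$. By Lemma 2 applied to each coordinate, any fixed design has halving time $O(\tau)$ on it.

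**Lemma 4.** *If $|Z(\mathcal H)-Z|\le\theta$, then*
$$T\big(\mathcal H,\mathcal Q(Z,\tau,\ell)\oplus\mathcal G(\tau)\big)\ge K^{-1}\min\{\tau^2,\sqrt{\tau\ell}\},$$
*where $K$ depends only on $N$.*

*Proof.* Put $W=\max\{w,1/w\}$, and note that $\Lambda\preceq wI$.

On the first coordinate of $\mathcal G(\tau)$, take $x=\mathbf 1$. Then $\|Uy\|\ge\sqrt w$ and $\|UJy\|=N\theta/\sqrt w$. On the second, take a unit vector $x\perp\mathbf 1$. Then $\|Uy\|\ge\tau/\sqrt w$ and $\|UJy\|\le\sqrt w$. Lemma 3(a) with $\omega=0$ gives
$$T\ge W\tau/K.\tag{12}$$

For $\mathcal Q$, write $Z_0=Z(\mathcal H)$ and
$$R=\operatorname{tr}\Lambda^\dagger,\qquad\omega=\theta/\sqrt{wR},\qquad\beta=\mathrm i\sqrt{w/R}.$$
Since $R\ge1/w$, we have $\omega\le\theta$ and $|\beta|\le w$. Let $A$ and $B$ have rows $a_i$ and $b_i$, and take
$$x=A+(\beta/\ell)B,\qquad g=Qx=A/\ell+\beta B.$$
The first column of $x$ has real part $\mathbf 1$, so $\|Uy\|\ge\sqrt w$.

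Now use $\mathbf 1^\top B=(\theta,0)$, $\Lambda Z_0=Y/R$, $\beta\theta/w=\mathrm i\omega$ and $\mathrm i\omega\beta=-\theta/R$. They give $Jy-\mathrm i\omega y=(\xi_1,\Lambda\xi_2+\xi_3)$, where
$$\xi_1=\frac{\mathbf 1\mathbf 1^\top A}{\ell w}+\mathrm i\omega\theta\,[0,Z]-\frac{\mathrm i\omega\beta}{\ell}B,$$
$$\xi_2=\theta\,[0,Z_0-Z]+\frac\beta\ell B,\qquad\xi_3=\frac{\theta^2}R\,[(Z_{ii})_i,0]-\frac{\mathrm i\omega}\ell A.$$
The operator norm of $I-d\mathbf 1^\top/w$ is at most $1+\sqrt N$. Therefore
$$\|U(Jy-\mathrm i\omega y)\|\le\sqrt w\,(|\xi_1|+|\xi_2|)+K\sqrt R\,|\xi_3|\le K\sqrt w\,(\theta^2+W/\ell).$$
Lemma 3(a) gives $T\ge K^{-1}\min\{\tau^2,\ell/W\}$. Combine this with (12) and $\max\{W\tau,\ell/W\}\ge\sqrt{\tau\ell}$. ∎

**Lemma 5.** *For every design $\mathcal H$ and $\delta>0$, there are $K$ and $\tau_0$ such that*
$$T\big(\mathcal H,\mathcal Q(Z,\tau,\ell)\big)\le K\tau\quad\text{whenever}\quad|Z-Z(\mathcal H)|\ge\delta,\ \ \ell\ge\tau\ge\tau_0.$$

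*Proof.* Suppose not. By Lemma 3(b), there is a sequence of such problems with $\theta\to0$, unit states $u$, and numbers $|\zeta|=1$, such that $u^+=\zeta u+o(\theta)$. With $\lambda=1/\zeta-1$, and using (2),
$$u-u^+=\lambda u^++o(\theta),\qquad\|u-u^+\|^2+2\langle x,Qx\rangle=o(\theta).\tag{13}$$
By (1), $x$ and $g$ are bounded. Pass to a subsequence on which they converge and $Z\to Z_*\ne Z(\mathcal H)$.

Write $x_i=(\xi_i,X_i)$ and $g_i=(\phi_i,G_i)$. The estimate $\langle x,Qx\rangle=o(\theta)$ has three consequences.

1. The curvature on $a_i^\perp$ is at least $\tau$, so the component of $x_i$ there is $o(\theta)$. Thus $X_i=-\theta\xi_iZ_i+o(\theta)$.
2. The curvature on $b_i^\perp$ is at most $\tau$, so the component of $g_i$ there is $o(1)$.
3. The curvature along $a_i$ is at most $\theta$, so $\langle a_i,g_i\rangle=o(\theta)$. Thus $\phi_i=\theta\langle Z_i,G_i\rangle+o(\theta)$.

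Since $u-u^+\to0$, we have $\Lambda x\to0$, $\mathbf 1^\top g\to0$ and $\alpha^++g\to0$. By item 1, $x\to[\xi\mathbf 1,0]$ for a scalar $\xi$. By item 2, $g_i\to(0,\beta_iY_i)$. The relation $\sum_i\beta_iY_i=0$ forces all $\beta_i$ to equal one scalar $\beta$. As $\|u^+\|\to1$, we have $(\xi,\beta)\ne(0,0)$.

By (1) and (13),
$$\mathbf 1^\top g=\lambda d^\top x+o(\theta),\qquad-\Lambda x=\lambda\alpha^++o(\theta).$$
Take the first column of the first equation and the remaining columns of the second. Items 3 and 1, with $\operatorname{tr}Z=1$, give
$$\theta(\beta+o(1))=\lambda(w\xi+o(1)),\qquad\theta(\xi\Lambda Z_*+o(1))=-\lambda(\beta Y+o(1)).$$
Normalize $(\theta,\lambda)$ to unit length and pass to a limit $(\theta_*,\lambda_*)\ne(0,0)$. Then
$$\theta_*\beta=\lambda_*w\xi,\qquad\theta_*\xi\,\Lambda Z_*=-\lambda_*\beta Y.$$

If $\theta_*\xi\ne0$, the second equation makes $Z_*$ a multiple of $\Lambda^\dagger$. Its trace is one, so $Z_*=Z(\mathcal H)$, which is excluded. Hence $\theta_*\xi=\lambda_*\beta=0$. Multiplying the first equation by $\theta_*$ gives $\theta_*\beta=0$, and then $\lambda_*\xi=0$. Thus $\xi=\beta=0$, a contradiction. ∎

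### 4.3. Prescribing all halving times

**Theorem 3.** *Let $\mathcal H_1,\dots,\mathcal H_n$, $n\ge2$, have pairwise distinct shapes. There is a constant $K$, depending only on these designs, with the following property. For all $\kappa\ge1$ and $\tau_1,\dots,\tau_n\ge1$ with*
$$\max_j\tau_j\le\psi\big(\min_j\tau_j\big),$$
*some quadratic $f\in\mathcal F_\kappa$ of dimension at most $nN+2$ satisfies*
$$\tau_j/K\le T^\star(\mathcal H_j,f)\le K\tau_j\qquad(j=1,\dots,n).$$

*Proof.* Put $\tau=\min_j\tau_j$, and choose $\tau_0$ so that Lemma 5 applies to every pair of the designs. If $\tau<\tau_0$, all targets lie in $[1,\tau_0^2]$, and $f_i(x)=x^2/2$ suffices.

Otherwise, put $\ell_j=\tau_j^2/\tau\in[\tau,\sqrt\kappa]$ and
$$f=\mathcal G(\tau)\oplus\bigoplus_{j=1}^n\mathcal Q\big(Z(\mathcal H_j),\tau,\ell_j\big).$$
All curvatures lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Scaling the penalty preserves the shape, so Lemma 4 gives
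$$T^\star(\mathcal H_j,f)\ge K^{-1}\min\{\tau^2,\tau_j\}=\tau_j/K.$$

For the upper bound, run $\mathcal H_j$ with penalty $c_j=\tau_j/\tau\ge1$. On every summand other than its own, its halving time at penalty one is $O(\tau)$, by Lemmas 2 and 5. By Lemma 3(c), it is $O(\tau_j)$ at penalty $c_j$.

On its own summand, any other listed design has halving time $O(\tau)$. Lemma 1 and (5) therefore give $m=O(c_j\tau)$ for $c_j\mathcal H_j$. Lemma 2 with $L=\ell_j$ bounds the halving time by $O(c_j\tau+\ell_j/c_j)=O(\tau_j)$. ∎

Theorems 1(a), 2 and 3 together characterize, up to constants, the attainable lists of tuned halving times for any finite set of designs. Designs of equal shape are tied by Theorem 2. If there is only one shape, $\mathcal G(\tau)$ realizes each $\tau\le\sqrt\kappa$, by (12).

One design can also outperform a continuum of competitors on a single problem.

**Theorem 4.** *Fix a design $\mathcal H$ and $\delta>0$. There is $K$ such that, for all $1\le\tau\le\sqrt\kappa$, some quadratic $f\in\mathcal F_\kappa$ of dimension at most $K\tau^{N^2}$ satisfies $T(\mathcal H,f)\le K\tau$ and*
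$$T(\mathcal H',f)\ge\psi(\tau)/K\quad\text{for every design with }|Z(\mathcal H')-Z(\mathcal H)|\ge\delta.$$

*Proof.* Bounded $\tau$ is handled as in Theorem 3. Otherwise, choose a $1/\tau$-net of size $O(\tau^{N^2})$ inside $\{Z\in\mathcal Z:|Z-Z(\mathcal H)|\ge\delta\}$. Take the direct sum of $\mathcal G(\tau)$ and the problems $\mathcal Q(Z,\tau,\sqrt\kappa)$ over the net. Lemma 5 gives the upper bound, and Lemma 4 the lower bound. ∎

**Remark (asymptotic rates).** These separations do not depend on the choice of norm. Let $\rho$ be the spectral radius of $\Phi$ for any design on one of our examples. Since $\rho^T\le1/2$, we have $(1-\rho)^{-1}\le2T$.

Conversely, Davies and Simon [16, Thm. 1] prove that an $s\times s$ matrix $X$ satisfies
$$\|(\zeta I-X)^{-1}\|\le\frac{\cot(\pi/4s)}{\operatorname{dist}(\zeta,\operatorname{spec}X)}\qquad\text{for }|\zeta|\ge\|X\|,\ \zeta\notin\operatorname{spec}X.$$
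On each summand, the range of $\Phi$ has dimension at most $2N^2$. Applying this bound and the proof of Lemma 3(b) on that range gives $T=O(N^2/(1-\rho))$. Theorems 3 and 4 thus also hold with $(1-\rho)^{-1}$ in place of $T$.

## 5. CONSEQUENCES FOR DECENTRALIZED LEARNING

In this section, $N$ and the named designs are fixed while $\kappa\to\infty$. The ratio $\psi(\tau)/\tau$ is largest at $\tau=\kappa^{1/6}$, where $\psi(\tau)=\kappa^{1/3}$. Theorems 1–3 therefore give a dichotomy.

**Corollary 1.** *For any two designs,*
$$\sup_{f\in\mathcal F_\kappa}\frac{T^\star(\mathcal H',f)}{T^\star(\mathcal H,f)}=\begin{cases}\Theta(1)&\text{if their Laplacians are proportional,}\\ \Theta(\kappa^{1/6})&\text{otherwise.}\end{cases}$$

**Centralized ADMM can be the slowest choice.** C-CADMM has shape $Y/(N-1)$. Consider the $(N+2)$-dimensional problem
$$\mathcal Q\big(Y/(N-1),\kappa^{1/6},\kappa^{1/2}\big)\oplus\mathcal G(\kappa^{1/6}).$$
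By Lemma 4, C-CADMM has halving time $\Omega(\kappa^{1/3})$ for every penalty. By Lemma 5, each design of another shape has halving time $O(\kappa^{1/6})$ without tuning. This includes D-CADMM on every connected incomplete graph.

**Node penalties do not remove the gap.** Let $N\ge4$. Every centralized Laplacian $D-dd^\top/w$ satisfies $\Lambda_{12}\Lambda_{34}=\Lambda_{13}\Lambda_{24}$. The line graph violates this identity, and by continuity of inversion on $\mathbf 1^\perp$, so does every design of nearby shape. Theorem 4 thus gives problems on which D-CADMM on a line is $\Omega(\kappa^{1/6})$ times faster than centralized ADMM with *any* node penalties. By Theorem 1(b), no design of any size gains more than an absolute constant times $\kappa^{1/6}$ over that benchmark.

**Virtual FCs can help or hurt.** Suppose a virtual FC serves two nonadjacent nodes $i$ and $j$. Then $\Lambda_{ij}<0$, whereas $\Lambda_{ij}=0$ for D-CADMM with any edge weights. By the same continuity argument and Theorem 4, the hybrid design can be $\Omega(\kappa^{1/6})$ times faster than all these weighted methods. By Corollary 1, on other problems it is $\Omega(\kappa^{1/6})$ times slower than plain D-CADMM.

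Consequently, whenever the available placements include two shapes, no rule that looks only at the graph is within $o(\kappa^{1/6})$ of the best placement on every problem. This applies to the highest-degree rule of [1].

## 6. CONCLUSION

For finitely many fixed hypergraphs and smooth, strongly convex costs, we characterized the attainable tuned halving times of H-CADMM up to constants. Designs with proportional Laplacians are equivalent. Designs with pairwise nonproportional Laplacians can be ranked in any order, with gaps as large as $\Theta(\kappa^{1/6})$ and no larger. The examples use vector variables and are constructed from the designs, so they do not describe typical data. How large the gaps are for natural statistical models remains open.
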